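# Pure Differential Privacy on Smooth and Pseudo-Smooth Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $k$ counting queries on $n$ records can be answered under pure differential privacy when accuracy is required only for smooth data. A distribution on a universe of size $N$ is $K$-smooth if no item has probability above $K/N$. Hardt and Rothblum handle samples from such distributions by treating them as *pseudo-smooth* databases, whose answers are close to those of some smooth distribution.

Our first result determines the optimal non-interactive error for pseudo-smooth databases up to a constant factor, when $k,N\ge n^2$. In large universes it is $\Theta((\log K\log k/\varepsilon n)^{1/3})$, even for $K=2$. In this model, the cube-root error of private multiplicative weights cannot be improved.

Our second result shows that actual samples are polynomially easier. We construct a purely private interactive mechanism whose error on i.i.d. samples from a $K$-smooth distribution is $\sqrt{K/\varepsilon n}\cdot\mathrm{polylog}(n,k,K)$, with no dependence on $N$. Privacy holds for all databases and adaptive queries, and accuracy holds for non-adaptive queries. This mechanism is not efficient, but a simpler one obtains the same error in polynomial time when $k\le\varepsilon n$.

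The main technique is to *subtract* the second moments of the data from the covariance of the noise.

## 1 Introduction

The private multiplicative weights (PMW) mechanism of Hardt and Rothblum [HR10] answers a long stream of counting queries on a database of $n$ rows. Under $(\varepsilon,\delta)$-differential privacy its error is about $n^{-1/2}$, the order of the sampling error. Their paper varies this result in two ways. One strengthens the privacy guarantee, and the other asks for accuracy on fewer databases. This work is about combining the two.

**Pure privacy.** For $\delta=0$, the error of PMW is $O((\log N\log k/\varepsilon n)^{1/3})$. Hardt and Rothblum proved a lower bound of order $(\log N\log k/\varepsilon n)^{1/2}$ and asked which exponent is correct. In the non-interactive setting the answer is now known to be $1/2$. Nikolov [Nik23] showed this for average error and Fitzsimons [Fit26] for maximum error, and Zou [Zou26] gave a mechanism running in time polynomial in $N$. All these bounds depend on $\log N$, as they must, and are vacuous when a row has more than $n$ attributes.

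**Smooth databases.** The second variation in [HR10] removes the dependence on $N$. Call a distribution *$K$-smooth* if it gives each item probability at most $K/N$ (in their notation, $K=\xi N$). Call a database *$(K,\phi)$-pseudo-smooth* if some $K$-smooth distribution agrees with it to within $\phi$ on every query asked. A sample from a smooth distribution is pseudo-smooth with high probability, and this is the only property of the sample that they use. They obtain error about $n^{-1/2}$ on pseudo-smooth databases, with $(\varepsilon,\delta)$-privacy on all databases.

Haghtalab, Roughgarden and Shetty [HRS20] adopt the same definition and extend the results to infinite query classes. Under pure privacy their error is about $n^{-1/3}$. To our knowledge, no better bound independent of $N$ was known, even for i.i.d. samples. This leaves three questions.

1. Can a purely private mechanism reach error about $n^{-1/2}$ on pseudo-smooth databases, independently of $N$?
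2. Is anything lost by treating a smooth sample as a pseudo-smooth database?
3. If so, can the loss be recovered when the queries arrive one at a time?

### 1.1 This Work

The answers are no, yes and yes. Throughout, $0<\varepsilon\le1$, $0<\beta\le1/2$ and $n,k,K\ge2$. We write $L=\ln(2nkK/\beta)$. "Private" means $(\varepsilon,0)$-differentially private on *all* databases.

**A cube-root lower bound.** We find the optimal error for pseudo-smooth databases.

**Theorem 1.1.** *Let $n$ be even and $N$ a power of two. Suppose that $k,N\ge n^2$, that $K\le N$, and that $\varepsilon n\ge C\log K\log k$ for a sufficiently large absolute constant $C$. Put*
$$\alpha^*=\min\left\{\left(\frac{\log K\,\log k}{\varepsilon n}\right)^{1/3},\ \left(\frac{\sqrt{\log K\log N}\,\log k}{\varepsilon n}\right)^{1/2}\right\}.$$
*There are $k$ counting queries such that every private mechanism, interactive or not, has error $\Omega(\alpha^*)$ with probability at least $1/2$ on some $(K,0)$-pseudo-smooth database. Conversely, for any $k$ counting queries, some private non-interactive mechanism has error $O(\alpha^*)$ with probability $2/3$ on every such database.*

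For $K=N$ this is the known square-root rate. For $K=2$, the cube root is optimal as soon as rows have $n^{2/3}$ attributes.

**An interactive mechanism for smooth samples.** The lower bound does not extend to the samples that pseudo-smoothness was meant to describe.

**Theorem 1.2.** *There is an interactive mechanism, private against adaptive adversaries, with the following guarantee. Fix a $K$-smooth distribution $P$ and a sequence of $k$ linear queries, neither known to the mechanism in advance. With probability $1-\beta$ over $x\sim P^n$ and the mechanism's coins, the answer to every query $f$ is within*
$$O\left(L^4\sqrt{K/\varepsilon n}\right)$$
*of both $f(x)$ and $f(P)$.*

For example, take $K=2$, $\varepsilon=1$, $k=n^2$ and $N=2^n$. The optimal error on pseudo-smooth databases is $\tilde\Theta(n^{-1/3})$, while smooth samples admit error $\tilde O(n^{-1/2})$.

For fewer queries there is an efficient mechanism. Its error grows like $\sqrt k$, as for the Gaussian mechanism, although $\delta=0$.

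**Theorem 1.3.** *In the setting of Theorem 1.2, error $O(\sqrt{KL/\varepsilon n}+L^2\sqrt k/\varepsilon n)$ is achievable with $\mathrm{poly}(n,k,K)$ query evaluations, uniform samples from the universe, and operations on real numbers (including Gaussian sampling and eigenvalue computations).*

**Logarithmic dependence on smoothness.** If the queries are given in advance, $\sqrt K$ can be replaced by $\sqrt{\log(nK)}$.

**Theorem 1.4.** *For any $k$ linear queries there is a private non-interactive mechanism that, for every $K$-smooth $P$ and $x\sim P^n$, has error $O(\log(k/\beta)\sqrt{\log(nK)/\varepsilon n})$ with probability $1-\beta$.*

| Result | Interactive? | Privacy | Accurate on | Error |
|---|---|---|---|---|
| [HR10] | yes | $(\varepsilon,\delta)$ | pseudo-smooth | $n^{-1/2}$ |
| [HR10] | yes | pure | all databases | $(\log N/n)^{1/3}$ |
| [Fit26, Zou26] | no | pure | all databases | $(\log N/n)^{1/2}$ |
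| [HRS20] | no | pure | pseudo-smooth | $n^{-1/3}$ |
| Theorem 1.1 | either | pure | pseudo-smooth | $\Omega(n^{-1/3})$ for large $N$ |
| Theorem 1.2 | yes | pure | smooth samples | $(K/n)^{1/2}$ |
| Theorem 1.4 | no | pure | smooth samples | $n^{-1/2}$ |

*Figure 1: Earlier and new bounds, omitting the privacy parameters and factors polylogarithmic in $n,k,K$.*

Three limitations remain. The mechanisms of Theorems 1.2 and 1.4 are not efficient. The interactive bounds depend polynomially on $K$. Finally, as with the smooth mechanism of [HR10], accuracy is proved only for non-adaptive queries.

## 2 Overview of proof and techniques

**The lower bound.** A 2-smooth distribution can bias about $1/\alpha^2$ attributes by $\pm\alpha$, with any pattern of signs. A database can produce the same biases using only $\alpha n$ rows, all equal to that pattern. This gives $2^{\Omega(1/\alpha^2)}$ pseudo-smooth databases within distance $\alpha n$ of each other. A packing argument [HT10, HR10] then forces $\varepsilon\alpha n\gtrsim1/\alpha^2$. To get the logarithmic factors we combine this example with subset-sum and Hadamard queries, in the spirit of [DY08, BUV14, LT25].

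**Subtracting noise.** A shifted Gaussian density is not bounded by any multiple of the original. It is bounded if its variance in the direction of the shift is slightly reduced. We therefore let each row add its answer vector $v$ to the mean and subtract $vv^\top$ from the covariance. Adding a row then increases no probability by more than a constant factor, and subsampling turns this one-sided guarantee into pure privacy.

Smoothness supplies a public covariance large enough to subtract from. When it is too small, the mechanism halts. Because the guarantee is one-sided, it may do so with certainty.

Data-dependent covariances have been used for approximate privacy [BGS+21], and Zou [Zou26] obtains pure privacy by perturbing the input. The halting test is a form of propose-test-release [DL09]. One-sided privacy notions [KDH+20] and amplification by sampling [KLN+11] are also known. We have not seen covariance subtraction used for pure privacy.

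**Many queries.** For $k\gg n$ the subtracted matrix need not be positive semidefinite, so the Gaussian vector we want may not exist. Its small principal submatrices are still positive definite. We thus have consistent local distributions, as in the Sherali–Adams hierarchy [SA90].

A run of PMW is described by a list of threshold constraints. We give it a weight equal to the smallest local probability of a short sublist. These weights inherit one-sided privacy, and the main work is to show that they nearly form a probability distribution. This holds because, with random thresholds, few constraints are close to tight. The proof combines the "borderline rounds" idea of [HR10] with the median cuts of [RR10].

**The non-interactive bound.** Here we use the likelihood envelope of Fitzsimons [Fit26]. The new step is to restrict the envelope so that each competing database can be imitated using a small random sub-universe.

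## 3 Preliminaries

**Notation.** The universe is $U$, and $\mu$ is the uniform distribution on it. A linear query is a function $f:U\to[-1,1]$. A $\pm1$-valued query $f$ is equivalent to the counting query $(1+f)/2$. We write $f(P)$ for the mean of $f$ under $P$, and $f(x)$ for its average over the rows of $x$. The set $\mathcal G$ consists of the $k$ queries and their negations. For a multiset $y$, we write $y+u$ for $y$ with one more copy of $u$.

**Privacy.** A mechanism is private if, for every adversary, replacing one row changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. It suffices to consider deterministic adversaries. Coins that are independent of the data may be fixed.

**Lemma 3.1.** *Suppose a mechanism accepts multisets of any size, and every set of transcripts is at most 18 times as likely on $y+u$ as on $y$, for all $y,u$ and all adversaries. Keep each row of $x$ independently with probability $p=\varepsilon/20$, and run the mechanism on the result. This procedure is private.*

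*Proof.* Inserting a row into $x$ multiplies every probability by a factor in $[1-p,1+17p]$. So replacing a row changes it by a factor of at most $(1+17p)/(1-p)\le e^{19p}$. ∎

**Multiplicative weights.** To *update* a distribution $h$ on $g\in\mathcal G$ with step $\gamma$ is to replace it by $h'\propto he^{\gamma g}$. For $K$-smooth $P$, the relative entropy satisfies
$$\mathrm{RE}(P\|\mu)\le\ln K,\qquad \mathrm{RE}(P\|h)-\mathrm{RE}(P\|h')\ge\gamma\,(g(P)-g(h))-\gamma^2/2. \tag{1}$$
The second inequality is Hoeffding's lemma. Starting from $\mu$, a sequence of updates that all have $g(P)-g(h)\ge\gamma$ therefore has length at most $2\ln K/\gamma^2$.

**Probability tools.** Khintchine's inequality states that $\mathbb E|\langle a,\theta\rangle|\ge\|a\|_2/\sqrt2$ for uniform signs $\theta$. We use two further facts.

**Fact 3.2** ([Tal88]). *There are absolute constants $c_1,C_1>0$ such that for every convex $\lambda$-Lipschitz function $\Phi$ on $\mathbb R^q$ and uniform $\theta\in\{\pm1\}^q$, we have $\Pr[\Phi(\theta)\le\mathbb E\Phi-t]\le C_1e^{-c_1t^2/\lambda^2}$.*

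**Fact 3.3** ([BL76]). *Let $X$ be one coordinate of a nondegenerate Gaussian vector conditioned on a convex event of positive probability. Suppose this coordinate had variance at most $\sigma_*^2$ before conditioning. Then $X$ has a log-concave density, and $\Pr[\pm(X-\mathbb EX)\ge t]\le e^{-t^2/2\sigma_*^2}$ for either sign.*

The tail bound follows by applying the Brascamp–Lieb bound $\mathrm{Var}\,X\le\sigma_*^2$ to every exponential tilt of $X$.

## 4 Lower bound for pseudo-smooth databases

Let $B\ge2$ and $R\ge1$ be powers of two. Let $D,t$ be positive integers, let $w$ be odd, and put $d=Dw$. Assume that $BR2^d$ divides $N$, that $2^D\le K$, and that
$$\gamma:=tBR/n\le1/\sqrt{2w}. \tag{2}$$

A row is a triple $(b,i,v)\in[B]\times[R]\times\{\pm1\}^d$, together with unused bits. Let $H$ be an $R\times R$ Hadamard matrix. The queries are
$$f_{s,i',j}(b,i,v)=s_b\,H_{i'i}\,v_j,\qquad s\in\{\pm1\}^B,\ i'\in[R],\ j\in[d].$$

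For $\theta\in\{\pm1\}^{B\times R\times d}$, the database $x^\theta$ has $t$ copies of $(b,i,\theta_{bi\cdot})$ for each pair $(b,i)$. Its remaining rows are split equally between $(1,1,\mathbf 1)$ and $(1,1,-\mathbf 1)$, so they cancel in every query. Hence
$$f_{s,i',j}(x^\theta)=\frac tn\sum_b s_b\,(H\theta_{b\cdot j})_{i'}. \tag{3}$$

**Claim 4.1.** *Every $x^\theta$ is $(K,0)$-pseudo-smooth.*

*Proof.* Split $[d]$ into $D$ groups of size $w$. Condition a uniform row on the event that $\sum_j v_j\theta_{bij}>0$ within every group. Given $(b,i)$, this event has probability $2^{-D}$. So the conditioned distribution is $K$-smooth, and $(b,i)$ remains uniform.

By symmetry, $v_j\theta_{bij}$ has the same conditional mean for all $b,i,j$. By Khintchine's inequality, this mean is at least $1/\sqrt{2w}$. By (2), we can mix with $\mu$ to make it exactly $\gamma$. The resulting distribution has the answers (3). ∎

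**Claim 4.2.** *Let $q=BRd$ and $\alpha=tB\sqrt R/4n$. Any vector of answers is $\alpha$-accurate for at most a $C_1e^{-c_1q/25}$ fraction of the databases $x^\theta$.*

*Proof.* Let $O$ be the orthogonal map on $\mathbb R^q$ that applies $H/\sqrt R$ along the middle index. Maximizing over $s$ in (3) and averaging over $(i',j)$ gives
$$\max_f|f(x^\theta)-f(x^{\theta'})|\ge4\alpha\,\|O(\theta-\theta')\|_1/q.$$
Fix a $\theta'$ for which the given vector is accurate. Every other such $\theta$ satisfies $\Phi(\theta):=\|O(\theta-\theta')\|_1\le q/2$.

The function $\Phi$ is convex and $\sqrt q$-Lipschitz. Each coordinate of $O\theta$ is symmetric, so $\mathbb E\Phi\ge\mathbb E\|O\theta\|_1\ge q/\sqrt2$. Now apply Fact 3.2 with deviation $q/5$. ∎

*Proof of the lower bound in Theorem 1.1.* Let $c_0=\min\{1/2,c_1/50\}$, and choose the parameters in this order:

- $B$ is the largest power of two that is at most $\frac12\log_2k$.
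- $D=\lceil c_2\log_2K\rceil$, for a small constant $c_2$.
- $w$ is the largest odd integer that is at most $\min\{(\varepsilon n/DB)^{2/3},\ \log_2N/(2D)\}$.
- $R$ is the largest power of two that is at most $\varepsilon n/(DBw^{3/2})$.
- $t=\lfloor c_0d/\varepsilon\rfloor$.

Taking $c_2$ small and then $C$ large makes $w$ exceed any desired constant. In particular $t\ge c_0d/2\varepsilon$. The choice of $R$ gives (2). It also gives $BR\le n$ and $Rd\le n$. Therefore $BR2^d\le N$, and there are $2^BRd\le k$ queries.

Suppose a private mechanism is $\alpha$-accurate with probability at least $1/2$ on every $x^\theta$. Each of these databases differs from $x^{\mathbf 1}$ in at most $tBR$ rows, and $\varepsilon tBR\le c_0q$. Apply group privacy, average over $\theta$, and use Claim 4.2:
$$\tfrac12\le e^{c_0q}\cdot C_1e^{-c_1q/25}.$$
This is false for large $q$. Finally,
$$\alpha=\Omega\!\left(\frac{DwB\sqrt R}{\varepsilon n}\right)=\Omega\!\left(\sqrt{\frac{DB\sqrt w}{\varepsilon n}}\right)=\Omega(\alpha^*).\qquad∎$$

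The matching upper bound is proved in Section 7.

## 5 Noise subtraction for smooth samples

**Lemma 5.1.** *Let $\Sigma\succeq rI$ be a matrix of order at most $r$, and let $v$ have entries in $[-1,1]$. The density of $\mathcal N(a+v,\Sigma)$ is everywhere at most 3 times that of $\mathcal N(a,\Sigma+vv^\top)$.*

*Proof.* After an affine change of coordinates, $a=0$, $\Sigma=I$ and $v=(\rho,0,\dots,0)$ with $0\le\rho\le1$. At a point with first coordinate $t$, the ratio of the densities is
$$\sqrt{1+\rho^2}\,\exp\left(\frac{t^2}{2(1+\rho^2)}-\frac{(t-\rho)^2}2\right).$$
Cauchy–Schwarz gives $t^2\le(1+\rho^2)((t-\rho)^2+1)$. So the ratio is at most $\sqrt{2e}<3$. ∎

Fix a multiset $V$ of universe elements, a number $\sigma^2$, and queries $g_1,g_2,\ldots\in\mathcal G$. For a multiset $z$, define
$$F_s(z)=\sum_{u\in z}g_s(u),\qquad \Sigma_{ss'}(z)=\sigma^2\mathbf 1[s=s']+4\sum_{v\in V}g_s(v)g_{s'}(v)-\sum_{u\in z}g_s(u)g_{s'}(u). \tag{4}$$
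Passing from $z$ to $z+u$ changes this mean and covariance exactly as in Lemma 5.1.

### 5.1 Comparing the sample with a random sub-universe

Fix the queries and a $K$-smooth $P$. Let $y$ keep each row of $x\sim P^n$ with probability $p\le1$. Let $V$ consist of $M=\lceil eKpn\rceil$ independent samples from $\mu$. The next lemma is a margin bound in the style of [SFBL98]. Part (a) of its corollary is a one-sided restricted isometry estimate, similar to those in [RV08].

**Lemma 5.2.** *For $0<\eta\le1/2$ there is a number $A_0=O(\ln(n+M)\ln(k/\eta))$ such that the following holds with probability $1-\eta$. For all $g\in\mathrm{conv}\,\mathcal G$, $\theta\in[-1,1]$ and $\gamma>0$,*
$$\#\{u\in y:g(u)>\theta+\gamma\}\le\#\{v\in V:g(v)>\theta\}+A_0/\gamma^2.$$

*Proof.* For a fixed set $S\subseteq U$,
$$\mathbb E\,e^{|y\cap S|-|V\cap S|}\le\exp\big((e-1)pnP(S)-(1-1/e)M\mu(S)\big)\le1.$$
For $j\ge1$, consider the sets $S=\{\tilde g>i/j\}$, where $\tilde g$ is an average of $j$ members of $\mathcal G$ and $i$ is an integer with $|i|\le j$. There are at most $(6k)^j$ of them. By Markov's inequality and a union bound, with probability $1-\eta$ we have $|y\cap S|-|V\cap S|\le j\ln(12k/\eta)$ for all $j$ and all these sets.

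Now take $g,\theta,\gamma$. We may assume $\theta+\gamma\le1$. Let $j=\lceil18\ln(3(n+M))/\gamma^2\rceil$. By sampling and Hoeffding's inequality, some average $\tilde g$ of $j$ members of $\mathcal G$ is within $\gamma/3$ of $g$ on all of $y$ and $V$. Choose $i/j\in[\theta+\gamma/3,\theta+2\gamma/3]$. The set $\{\tilde g>i/j\}$ contains every $u\in y$ with $g(u)>\theta+\gamma$, and every $v\in V$ that it contains has $g(v)>\theta$. ∎

**Corollary 5.3.** *Let $A=2+8A_0\ln n$. On the event of Lemma 5.2, the following hold.*

*(a) If $z$ has at most $J$ rows outside $y$, then every principal submatrix of $\Sigma(z)$ of order at most $r$ is $\succeq(\sigma^2-(A+J)r)I$.*

*(b) For any $r$ rows $S$ of $y$ and any $g\in\mathrm{conv}\,\mathcal G$, we have $\sum_{u\in S}g(u)\le r\max_Vg+2\sqrt{A_0r}$.*

*Proof.* (a) For $g\in\mathrm{conv}\,\mathcal G$, write
$$\sum_y\max(g,0)^2=\int_0^12t\,\#\{u\in y:g(u)>t\}\,dt.$$
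The range $t\le n^{-1/2}$ contributes at most 1. On the remaining range, apply the lemma with $\theta=\gamma=t/2$. Doing the same for $-g$ and adding gives $\sum_yg^2\le4\sum_Vg^2+A$.

Each additional row contributes at most 1 to the left side. By homogeneity, $\lambda^\top\Sigma(z)\lambda\ge\sigma^2\|\lambda\|_2^2-(A+J)\|\lambda\|_1^2$ for every vector $\lambda$. If $\lambda$ has at most $r$ nonzero entries, then $\|\lambda\|_1^2\le r\|\lambda\|_2^2$.

(b) Take $\theta=\max_Vg$. The $i$-th largest value of $g-\theta$ on $y$ is at most $\sqrt{A_0/i}$. Sum over $i\le r$. ∎

### 5.2 An efficient mechanism for few queries

*Proof of Theorem 1.3.* Put $p=\varepsilon/20$, $\eta=\beta/4k$, $J=\lceil\ln(1/\eta)\rceil$ and $\sigma^2=(A+J+1)k$. Draw $y$ and $V$ as above, and use (4) with $g_t=f_t$.

In round $t$, let $e_t(y)$ be the least eigenvalue of the leading $t\times t$ block of $\Sigma(y)$. Halt with probability $\min\{1,\exp(1-e_t(y)/k)\}$. If the mechanism continues, this block is $\succeq kI$. Draw $Y_t$ from the Gaussian with parameters (4), conditioned on $Y_1,\dots,Y_{t-1}$, and answer $Y_t/pn$.

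For privacy, note that a transcript determines the queries. Its density is the product of a Gaussian density, the probabilities of continuing, and at most one probability of halting. Adding a row lowers each $e_t$ by between $0$ and $k$. So no probability of continuing increases, and the probability of halting increases by a factor of at most $e$. If the transcript is possible on $y+u$, Lemma 5.1 bounds the ratio of the Gaussian densities by 3. Since $3e<18$, Lemma 3.1 applies.

For accuracy, Corollary 5.3(a) gives $e_t(y)\ge(J+1)k$, so the total probability of halting is at most $k\eta$. Each $Y_t$ has variance at most $\sigma^2+4M=O(kL^3+K\varepsilon n)$. Bernstein's inequality puts each $F_t(y)$ within $O(\sqrt{\varepsilon nL}+L)$ of $pnf_t(P)$, and Hoeffding's inequality puts $f_t(x)$ within $O(\sqrt{L/n})$ of $f_t(P)$. A union bound completes the proof. ∎

## 6 Multiplicative weights with subtracted noise

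We now prove Theorem 1.2. Put $p=\varepsilon/20$ and $n_0=pn/2$. We may assume $n_0\ge1$, since otherwise the claimed bound is trivial.

**Choice of parameters.** The mechanism makes at most $m=\lceil n_0\rceil$ updates in $\ell=2mk$ steps. We use the small probabilities
$$\eta=\frac\beta{100\ell},\qquad \zeta=\frac{6^{-J}}{4\ell^2},\qquad \pi_0=\tfrac12\zeta\eta(2\ell)^{-m},\qquad\text{where }J=\lceil\ln(1/\eta)\rceil.$$
The sizes of the sublists are governed by
$$H=\lceil\log_2(1/\pi_0)\rceil+2,\qquad b=9H\lceil\log_2(2\ell+1)\rceil,\qquad r=8b.$$
With $M$ and $A$ as in Section 5.1, the noise scales are
$$\sigma^2=(A+J+1)r,\qquad \sigma_*^2=\sigma^2+4M,\qquad w=\sigma_*\sqrt{2\ln(1/\zeta)}.$$
The update step is $\gamma=2\sqrt{\ln K/m}$, and the base threshold is $T=\gamma n_0+(8J+2)w$.

These choices give $\zeta\le\eta$, $H\zeta\le1/2$ and $r=O(n_0L^2)$. Since $A=O(L^3)$, they also give
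$$(T+2w)/n_0=O\big(L^4\sqrt{K/\varepsilon n}\big). \tag{5}$$

**Steps and histories.** Each query $f_t$ is expanded into $m$ consecutive pairs of steps, with step queries $f_t,-f_t,\dots,f_t,-f_t$. Call the resulting sequence $g_1,\dots,g_\ell$. A step is either *lazy* (outcome 0) or an *update* (outcome 1). A *history* $\tau$ is a string of at most $\ell$ outcomes that does not continue past its $m$-th update.

A history determines hypotheses $h_0=\mu,h_1,\dots$, where $h_{s-1}$ is updated on $g_s$ if $\tau_s=1$ and is unchanged otherwise. Given numbers $E_1,\dots,E_\ell\ge0$, it also determines thresholds and constraints on variables $Y_s$:
$$T_s=n_0g_s(h_{s-1})+T-8wE_s,\qquad I_s=\begin{cases}\{Y_s>T_s\}&\text{if }\tau_s=1,\\ \{Y_s\le T_s\}&\text{if }\tau_s=0.\end{cases}$$
For a set $B$ of steps of $\tau$, write $I_B=\bigcap_{s\in B}I_s$.

**Weights.** A multiset $z$ is *admissible through step $s$* if every principal submatrix of $\Sigma(z)$ on at most $r$ of the first $s$ steps is $\succeq rI$. In that case, (4) defines a Gaussian law for any $r$ or fewer of $Y_1,\dots,Y_s$. These laws agree where they overlap. We write $\Pr_z$ for them, and we never use more than $r$ coordinates at once. Define
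$$\Pi_z(\tau)=\min_{|B|\le2b}\Pr\nolimits_z[I_B]$$
if $z$ is admissible through step $|\tau|$, and $\Pi_z(\tau)=0$ otherwise.

Let $R(\tau)$ be the probability of the string $\tau$ when each bit is 1 independently with probability $1/2\ell$. Every history has $R(\tau)\ge\frac12(2\ell)^{-m}$, so $\pi_0\le\zeta\eta R(\tau)$. Define
$$W_y(\tau)=\mathbb E_z\,\Pi_z(\tau)+\eta R(\tau),$$
where $z$ keeps each row of $y$ independently with probability $1/2$.

If $z+u$ is admissible, then so is $z$, and Lemma 5.1 gives $\Pr_{z+u}\le3\Pr_z$. Hence $\Pi_{z+u}\le3\Pi_z$ in all cases. It follows that
$$\tfrac12W_y(\tau)\le W_{y+u}(\tau)\le2W_y(\tau),\qquad W_y(\text{empty history})=1+\eta. \tag{6}$$

Call $y$ *balanced* at an extendable history $\tau$ if
$$|W_y(\tau0)+W_y(\tau1)-W_y(\tau)|\le W_y(\tau)/2\ell.$$
Let $d(y,\tau)$ be the least $j<J$ such that some multiset with at most $j$ rows outside $y$ is unbalanced at $\tau$. If there is no such $j$, let $d(y,\tau)=J$. These quantities depend only on the queries through step $|\tau|+1$.

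> **Input:** A database $x\in U^n$.
>
> **Setup:** Let $y$ keep each row of $x$ with probability $p$. Draw $V\sim\mu^M$ and independent standard exponential variables $E_1,\dots,E_\ell$. Start with the empty history $\tau$.
>
> **On receiving $f_t$,** do the following in each of its $2m$ steps.
> 1. Halt with probability $e^{-d(y,\tau)}$.
> 2. Draw $o\in\{0,1\}$ with probability proportional to $W_y(\tau o)$, and append it to $\tau$.
> 3. Halt if $\tau$ now contains $m$ updates.
>
> Some pair of these steps was entirely lazy. Answer $f_t(h)$, where $h$ is the hypothesis during the first such pair.

*Figure 2: The mechanism of Theorem 1.2.*

Fix $y$, $V$ and the $E_s$. If a history $\tau$ is reached with positive probability, then $y$ is balanced at all its proper prefixes $\tau'$. The probabilities in item 2 then telescope, and
$$\Pr[\text{reach }\tau]=c\cdot\frac{W_y(\tau)}{1+\eta}\prod_{\tau'}\big(1-e^{-d(y,\tau')}\big)\quad\text{for some }c\in[e^{-1/2},2]. \tag{7}$$

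### 6.1 Utility analysis

Here the queries are fixed and $x\sim P^n$. We condition on the event of Lemma 5.2 and on $|y|\le4n_0+J$. Each fails with probability at most $\eta$, the latter because $\mathbb Ee^{|y|}\le e^{4n_0}$. By Corollary 5.3(a), every multiset with at most $J$ rows outside $y$ is admissible through step $\ell$.

A *side condition* $D$ is either the sure event or a half-line constraint on a single coordinate $Y_s$. Given an admissible $z$, a history $\tau$ and a side condition $D$, put
$$\pi(B)=\Pr\nolimits_z[D\cap I_B],\qquad \Pi_z^D(\tau)=\min_{|B|\le2b}\pi(B),\qquad \mathrm{leak}_z(B)=\sum_{s\le|\tau|}\Pr\nolimits_z[(D\cap I_B)\setminus I_s].$$
We first show that a short sublist with small leak makes the weights nearly additive.

**Lemma 6.1.** *If $|B|<2b$, then $\Pi_z^D(\tau)$ lies in the interval $[\pi(B)-\mathrm{leak}_z(B),\,\pi(B)]$. If $\tau$ is extendable, so does $\Pi_z^D(\tau0)+\Pi_z^D(\tau1)$.*

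*Proof.* For the upper bounds, use the set $B$ for $\tau$, and use $B$ together with the new step for each extension.

For the lower bounds, let $B'$ be any set of at most $4b$ steps of $\tau$. A union bound gives $\pi(B')\ge\pi(B\cup B')\ge\pi(B)-\mathrm{leak}_z(B)$. This handles $\tau$. For the two extensions, replace both minimizing sets by their union together with the new step. Neither probability increases, and the two now sum to $\pi(B')$ for some such $B'$. At most $6b+1\le r$ coordinates are involved. ∎

Next we show that conditional means lie near a small set that does not depend on the thresholds.

**Lemma 6.2.** *For each $z\subseteq y$ there is a set $\mathcal C_z$ of at most $(2\ell+1)^H$ vectors with the following property. If $G$ is a convex event on at most $2b$ coordinates and $\Pr_z[G]>\pi_0$, then some $c\in\mathcal C_z$ satisfies $|c_s-\mathbb E_z[Y_s\mid G]|\le w$ for all $s$.*

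*Proof.* To *cut* an event is to intersect it with $\{Y_s\ge c_s\}$ or $\{Y_s\le c_s\}$, where $c_s$ is the median of $Y_s$ given that event. Let $\mathcal C_z$ consist of the vectors of conditional medians that can be reached from the sure event by at most $H$ cuts.

Given $G$, start from the sure event. While some median is more than $w$ away from $\mathbb E_z[Y_s\mid G]$, cut there and keep the side containing this mean. By Fact 3.3, the discarded side has probability at most $\zeta$ given $G$. If $H$ cuts were made, the resulting event would have probability
$$2^{-H}\ge(1-H\zeta)\Pr\nolimits_z[G]>\pi_0/2.$$
This contradicts the choice of $H$, so the process stops at a suitable $c$. ∎

The following is the main lemma.

**Lemma 6.3.** *With probability $1-\eta$ over $E_1,\dots,E_\ell$, the following holds for all $z\subseteq y$, all histories $\tau$ and all side conditions $D$. There is a set $B$ with $|B|<2b$ and*
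$$\mathrm{leak}_z(B)\le2\ell\zeta\,\big(\Pi_z^D(\tau)+\eta R(\tau)\big). \tag{8}$$

*Proof.* For $c\in\mathcal C_z$, call the triple $(z,\tau,c)$ *crowded* if

- every lazy step $s$ of $\tau$ has $T_s\ge c_s-2w$, and
- at least $b-m$ lazy steps have $T_s\le c_s+3w$.

For a fixed triple, the thresholds are independent. Given $T_s\le c_s+3w$, the probability that $T_s<c_s-2w$ is at least $e^{-5/8}>1/2$. So the triple is crowded with probability at most $2^{m-b}$. There are at most $2^{4n_0+J}(\ell+1)^{m+1}(2\ell+1)^H$ triples. By the choice of $b$, with probability $1-\eta$ none is crowded. Assume this from now on.

Fix $z,\tau,D$. Define a penalty $\omega$ by $\omega(0)=1$ and
$$\frac{\omega(j+1)}{\omega(j)}=\begin{cases}1/(1-\zeta)&\text{if }j<b,\\ 2&\text{if }j\ge b.\end{cases}$$
Choose $B$ to minimize $\pi(B)\,\omega(|B|)$ subject to $|B|<2b$. If $\pi(B)\le\pi_0$, then $\mathrm{leak}_z(B)\le\ell\pi_0$, and (8) holds.

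Suppose then that $\pi(B)>\pi_0$. Comparison with the empty set gives $\omega(|B|)<1/\pi_0$, so $|B|<b+H\le2b-2$. We may therefore compare $B$ with any set obtained by adding or removing one step.

*Case 1: $|B|<b$.* Minimality gives $\pi(B\cup\{s\})\ge(1-\zeta)\pi(B)$ for every step $s$ of $\tau$. With Lemma 6.1,
$$\mathrm{leak}_z(B)\le\ell\zeta\,\pi(B)\le\ell\zeta\big(\Pi_z^D(\tau)+\mathrm{leak}_z(B)\big).$$
Since $\ell\zeta\le1/2$, this implies (8).

*Case 2: $|B|\ge b$.* We show that this is impossible. Let $a_s=\mathbb E_z[Y_s\mid D\cap I_B]$. Minimality gives $\pi(B\cup\{s\})\ge\pi(B)/2$ for every step $s$ of $\tau$. By Fact 3.3, every lazy step therefore has $T_s\ge a_s-w$.

Now let $s\in B$ be lazy, and let $X$ have the law of $Y_s$ given $D\cap I_{B\setminus\{s\}}$. Minimality gives $\Pr[X>T_s]\ge\zeta$, so $T_s\le\mathbb EX+w$. Consider the function
$$\theta\ \mapsto\ \theta-\mathbb E[X\mid X\le\theta]=\int_0^\infty\frac{\Pr[X\le\theta-t]}{\Pr[X\le\theta]}\,dt.$$
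It is nondecreasing, because the distribution function of $X$ is log-concave. At $\theta=\mathbb EX+w$, Fact 3.3 bounds it by
$$w+2\,\mathbb E\max(\mathbb EX-X,0)\le w+3\sigma_*\le2w.$$
At $\theta=T_s$ it equals $T_s-a_s$. Hence $T_s\le a_s+2w$.

At least $b-m$ steps in $B$ are lazy. So Lemma 6.2, applied to $G=D\cap I_B$, produces a crowded triple. This is a contradiction. ∎

We now also condition on the event of Lemma 6.3.

**Lemma 6.4.** *We have $d(y,\tau)=J$ for every extendable history $\tau$.*

*Proof.* Consider a multiset $y'+e$ with $y'\subseteq y$ and $|e|\le J$. Let $z\subseteq y'$ and $e'\subseteq e$. Take $B$ from Lemma 6.3 for $z$, $\tau$ and the sure side condition. The leak is a sum of local probabilities, so Lemma 5.1 gives $\mathrm{leak}_{z+e'}(B)\le3^J\mathrm{leak}_z(B)$. By Lemma 6.1 and (8),
$$|\Pi_{z+e'}(\tau0)+\Pi_{z+e'}(\tau1)-\Pi_{z+e'}(\tau)|\le2\ell\zeta3^J\big(\Pi_z(\tau)+\eta R(\tau)\big).$$
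Average over uniformly random $z$ and $e'$, and note that $R(\tau0)+R(\tau1)=R(\tau)$. The imbalance of $y'+e$ is then at most $2\ell\zeta3^JW_{y'}(\tau)$. By (6), this is at most $2\ell\zeta6^JW_{y'+e}(\tau)=W_{y'+e}(\tau)/2\ell$. ∎

Call step $s$ *wrong* if it is an update and $T_s>n_0g_s(P)+2w$, or if it is lazy and $T_s<n_0g_s(P)-2w$.

**Lemma 6.5.** *The probability that the events conditioned on above hold and some step is wrong is at most $48\ell\eta$.*

*Proof.* For $z\subseteq y$, write $Z_z^D=\Pi_z^D+\eta R$. By Lemma 6.1 and (8),
$$Z_z^D(\tau0)+Z_z^D(\tau1)\le(1+2\ell\zeta)Z_z^D(\tau).$$
Since $2\ell^2\zeta\le1/2$, induction on $s$ gives
$$\sum_{|\tau|=s}Z_z^D(\tau)\le2\big(\Pr\nolimits_z[D]+\eta\big).$$

Suppose $\tau$ has length $s$ and its last step is wrong. Then $I_s$ is contained in one of the two side conditions $D=\{\pm(Y_s-n_0g_s(P))>2w\}$. Take $B$ from Lemma 6.3 for this $D$. Then
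$$\Pi_z(\tau)\le\Pr\nolimits_z[I_s\cap I_B]\le\pi(B)\le\Pi_z^D(\tau)+\mathrm{leak}_z(B),$$
and so $\Pi_z(\tau)+\eta R(\tau)\le2Z_z^D(\tau)$.

By (7), a history is reached with probability at most $2W_y(\tau)$. Therefore step $s$ is wrong with probability at most
$$8\,\mathbb E_z\Big[\Pr\nolimits_z\big[|Y_s-n_0g_s(P)|>2w\big]+2\eta\Big].$$
The inner probability is at most $2\zeta$ unless $|F_s(z)-n_0g_s(P)|>w$.

Over the unconditioned choice of $x$, $y$ and $z$, the variable $F_s(z)$ is a sum of independent terms in $[-1,1]$. It has mean $n_0g_s(P)$ and variance at most $n_0$. Since $\sigma_*^2\ge\max\{2n_0,4\ln(1/\zeta)\}$, Bernstein's inequality bounds the probability of a deviation above $w$ by $2\zeta$. Summing over $s$ gives $8\ell(4\zeta+2\eta)\le48\ell\eta$. ∎

*Proof of accuracy in Theorem 1.2.* By Lemma 6.4, item 1 of Figure 2 halts with total probability at most $\ell\eta$. With probability at least $1-\ell\eta$, every $E_s$ is at most $J$. Together with the earlier events, the total failure probability is at most $53\ell\eta\le0.53\beta$.

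Outside these failures, no step is wrong. Every update then has
$$g_s(P)-g_s(h_{s-1})\ge(T-8wJ-2w)/n_0=\gamma.$$
By (1), there are at most $m/2$ updates, so all queries are answered. Every lazy step has $g_s(P)-g_s(h_{s-1})\le(T+2w)/n_0$. A lazy pair therefore gives an answer within the bound (5) of $f_t(P)$. Finally, with probability $1-\beta/3$, every $f_t(x)$ is within $O(\sqrt{L/n})$ of $f_t(P)$. ∎

### 6.2 Privacy analysis

*Proof of privacy in Theorem 1.2.* Fix $V$, the $E_s$ and a deterministic adversary. We make no assumption about the data. A history determines all the queries through its next step. The transcript is determined by the last history reached and by whether item 1 halted there.

By the definition of $d$,
$$d(y,\tau)-1\le d(y+u,\tau)\le d(y,\tau).$$
So a history that can be reached on $y+u$ can be reached on $y$, and (7) applies to both. In passing from $y$ to $y+u$:

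- the product in (7) does not increase;
- the factor $c$ grows by at most $2e^{1/2}$;
- the weight grows by at most 2, by (6);
- the probability of halting in item 1 grows by at most $e$.

The total factor is at most $4e^{3/2}<18$, and Lemma 3.1 applies. ∎

## 7 The non-interactive setting

For a multiset $S$, let $F(S)=(\sum_{u\in S}g(u))_{g\in\mathcal G}$. Say that $x$ is *$A$-covered* by $V$ if, for every $r$ and every $r$ rows $S$ of $x$, the vector $F(S)$ is within $\ell_\infty$ distance $\sqrt{Ar}$ of $r\cdot\mathrm{conv}\{F(v):v\in V\}$. Unlike pseudo-smoothness, this condition constrains every subset of the rows.

In the next lemma, the base process, the envelope and the sparsification step are due to Fitzsimons [Fit26]. The restriction to good pairs is what replaces $N$ by $|V|$.

**Lemma 7.1.** *Given $V$ and $A\ge0$, put $\Lambda=A+\ln(2n|V|/\beta)$ and*
$$\gamma=C\left((\Lambda\ln K)^{1/4}\sqrt{\frac{\ln k}{\varepsilon n}}+\frac{\Lambda\ln k}{\varepsilon n}\right)$$
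*for a large constant $C$. There is a private mechanism that has error at most $3\phi+7\gamma$, with probability $1-\beta$, on every $(K,\phi)$-pseudo-smooth database that is $A$-covered by $V$.*

*Proof.* Put $m=\lceil\ln K/\gamma^2+4\Lambda\rceil$, $\kappa=\ln(6k)/\gamma n$ and $\rho=m\kappa^2$. For large $C$, we have $\rho\le10^{-4}\varepsilon^2/\Lambda$ and $\varepsilon\gamma n\ge32\Lambda$.

*The base process.* For $a\in\mathbb R^{\mathcal G}$, define a distribution $Q_a$ on sequences $\tau=(g_1,\dots,g_m)$ as follows. Start from $h_0=\mu$. Choose $g_j=g$ with probability proportional to $\exp(\kappa(a_g-ng(h_{j-1})))$, and update on $g_j$ with step $\gamma$. The sequence $\tau$ is decoded as the average of $h_0,\dots,h_{m-1}$.

Write $\lambda_\tau(a)=\ln Q_a(\tau)$. We use three properties.

- (i) We have $\lambda_\tau(a+\Delta)\ge\lambda_\tau(a)+\langle\nabla\lambda_\tau(a),\Delta\rangle-\rho\|\Delta\|_\infty^2/2$. This is Hoeffding's lemma, applied to each of the $m$ normalizing sums.
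- (ii) If each coordinate of a random $\Delta$ is centered and subgaussian with variance proxy $s^2$, then $\mathbb E\lambda_\tau(a+\Delta)\ge\lambda_\tau(a)-\rho s^2/2$. This is Jensen's inequality, applied to the same sums.
- (iii) For $\tau\sim Q_a$ and $u\in U$, the variable $\langle\nabla\lambda_\tau(a),F(u)\rangle$ is subgaussian with variance proxy $\rho$. It is a sum of $m$ martingale differences, each with range at most $2\kappa$.

*The mechanism.* Call a pair $(x',\tau)$ *good* if $x'\in U^n$ is $A$-covered by $V$ and $|\langle\nabla\lambda_\tau(F(x')),F(u)\rangle|\le\varepsilon/16$ for all $u$ in $x'$ or $V$. Sample $\tau$ with probability proportional to
$$G_x(\tau)=\max_{x':\,(x',\tau)\text{ good}}e^{-\varepsilon\,\mathrm{dist}(x,x')/2}\,Q_{F(x')}(\tau),$$
where dist is Hamming distance and an empty maximum is zero. If no good pair exists at all, output a fixed answer. Replacing a row of $x$ changes $G_x$ and its total mass by factors of at most $e^{\varepsilon/2}$, so the mechanism is private.

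*Accuracy.* Let $x$ be as in the statement, with smooth witness $P$. By (iii) and a union bound, $(x,\tau)$ is good with $Q_{F(x)}$-probability at least $1/2$. So $G_x$ has total mass at least $1/2$.

Call $\tau$ *bad* if its decoding has error above $3\phi+7\gamma$ on $x$. We claim that
$$\|a-F(x)\|_\infty\le2\gamma n\quad\Longrightarrow\quad Q_a(\text{bad})\le e^{-4\Lambda}. \tag{9}$$
Let $\Gamma_j$ be the amount by which the score $a_g-ng(h_{j-1})$ of the chosen query falls short of the largest score. Then $\mathbb E[e^{\kappa\Gamma_j}\mid\text{past}]\le2k$. So $\sum_j\Gamma_j\le m\gamma n$, except with probability $3^{-m}$. When this holds, (1) shows that the decoding is within $\ln K/\gamma m+\gamma/2+2(\phi+2\gamma)+\gamma$ of $P$ on every query. This proves (9).

Now take a good pair $(x',\tau)$, where $x'$ replaces $r\ge1$ rows $S$ of $x$ by rows $S'$. Choose $\bar z\in r\cdot\mathrm{conv}\{F(v):v\in V\}$ within $\sqrt{Ar}$ of $F(S')$, and put $a'=F(x)-F(S)+\bar z$. By (i) and goodness,
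$$\lambda_\tau(a')\ge\lambda_\tau(F(x'))-\varepsilon r/8-\rho Ar/2.$$

The vector $a'-F(x)$ is the mean of $r(F(v)-F(u))$ for suitable random $v\in V$ and $u\in S$. Replace this mean by an average of $j=\lceil\varepsilon r/8\Lambda\rceil$ independent draws. By (ii), some outcome $a$ has $\lambda_\tau(a)\ge\lambda_\tau(a')-2\rho r^2/j$. Altogether,
$$Q_{F(x')}(\tau)\le e^{\varepsilon r/4}Q_a(\tau).$$
Here $\|a-F(x)\|_\infty\le2r$, and $a$ belongs to a set $\mathcal A_r$ that depends only on $x$, $V$ and $r$. This set has size at most $(n|V|)^j\le e^{\Lambda+\varepsilon r/8}$.

Putting $\mathcal A_0=\{F(x)\}$, we obtain
$$G_x(\text{bad})\le\sum_{r=0}^ne^{-\varepsilon r/4}\sum_{a\in\mathcal A_r}Q_a(\text{bad}).$$
Each term of the outer sum is at most $e^{-3\Lambda}$. For $r\le\gamma n$ this follows from (9), and for larger $r$ it follows from $\varepsilon r/8\ge4\Lambda$. The total is at most $\beta/2$, which proves the lemma. ∎

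*Proof of Theorem 1.4.* Draw $V$ as in Section 5.1, with $p=1$ and $\eta=\beta/3$. By Corollary 5.3(b) and the minimax theorem, $x$ is $4A_0$-covered by $V$ with probability $1-\beta/3$. By Hoeffding's inequality, with the same probability it is $(K,\phi)$-pseudo-smooth for $\phi=O(\sqrt{\ln(k/\beta)/n})$.

Apply Lemma 7.1 with failure probability $\beta/3$, so that $\Lambda=O(\ln(nK)\ln(k/\beta))$. Up to constants, the first term of $\gamma$ is at most the claimed bound and the second is at most its square. This suffices, since the claim is trivial when the bound exceeds 1. ∎

*Proof of the upper bound in Theorem 1.1.* By (1), every $K$-smooth distribution is within $\gamma$, on all queries, of one of $(2k+1)^{2\ln K/\gamma^2}$ fixed hypotheses. The exponential mechanism [MT07] over these hypotheses has error $\gamma+O(\ln K\ln k/\gamma^2\varepsilon n)$. Optimizing $\gamma$ gives the first term of $\alpha^*$.

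The second term is the smaller one when $\log k\,(\log N)^{3/2}\le\varepsilon n\sqrt{\log K}$. In that case, apply Lemma 7.1 with $V=U$ and $A=0$. Then $\Lambda=O(\log N)$, and both terms of $\gamma$ are $O(\alpha^*)$. ∎
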